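# On-line Load Balancing with Busy-Period Estimates: How Estimator Bias Produces Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to balance load on-line is to estimate the marginal delay of each processor from a few busy periods and take a gradient step. Such estimates are biased, and it has been suggested that the bias largely cancels between routes. We compute the bias exactly for $M/G/1$ processors. It is the same for every consistent estimator that averages over calls and uses no model parameters, including the usual perturbation analysis estimator. For an $M/M/1$ processor observed over two busy periods, the expected estimate of the *marginal* delay equals the *mean* delay, at every load. In acyclic exponential networks, synchronous projected stochastic approximation over stable policies, driven by such estimates, therefore converges to the selfish (Wardrop) equilibrium.

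With $R$ exponential processors and $L$ busy periods per estimate, the worst ratio of limiting to optimal delay is exactly $R$ for every $L\ge2$, and $2R-1$ for $L=1$. We also find, up to constants, the sample size needed for near-optimality in exponential networks, and we identify the heavy-traffic limit for service laws of finite variance. Finally, we give an unbiased $M/G/1$ estimator that uses one busy period. For exponential service in heavy traffic, its variance is asymptotically $5/4$ times the Cramér–Rao bound.

## 1 Introduction

A call sent to a processor suffers a delay, and it also delays the calls behind it. A routing policy that minimizes average setup time must account for both effects, whose sum is the *marginal delay* [9]. A policy that accounts only for the first is selfish, and its equilibrium can be far from optimal [11, 20]. On-line routing algorithms estimate derivatives [3, 21] precisely in order to capture the second effect.

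Simha and Kurose [21] compared two ways of using such estimates. Under *sampling control* [7], the number of busy periods per estimate grows without bound, and their convergence theorem concerns this case. Under *stepsize control*, that number is fixed and the stepsize decreases, so the estimates remain biased. The two methods often performed alike in their simulations. They suggested that the bias may matter little, since each source subtracts the average of its estimates before taking a step.

In this paper we determine where stepsize control converges and what the bias costs. We assume Poisson arrivals, synchronous updates, stable feasible policies, and networks in which each processor behaves as an $M/G/1$ queue (Section 2). Our main findings are the following.

- *The bias has an exact form.* A per-call average over $L$ busy periods is an unbiased estimate for a different queue, with a randomly reduced load (Theorem 1).
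- *Two busy periods give selfish routing.* With exponential service and $L=2$, the bias removes exactly the cost imposed on other calls. This holds at every load and for general costs of delay (Theorem 2). For nondecreasing costs, the algorithm converges to the Wardrop equilibria (Theorem 3).
- *No fixed sample size improves on the worst case of selfish routing.* In exponential networks with optimal utilizations up to $1-\epsilon$, the sample size needed in the worst case is of order $1/\epsilon$ (Theorems 4 and 5). In heavy traffic, the spare capacity left at the bottlenecks is asymptotically independent of $L$ and of the service variances (Theorem 6).
- *The bias can be removed using a single busy period* (Theorem 7).

It is well known that regenerative ratio estimators have bias of order $1/L$ [13], and that runs of fixed length can lead stochastic approximation to a wrong limit [18, 19]. Tadić and Doucet [23] bound the limiting error of a general gradient search in terms of its bias. These results do not identify the limiting policy in a network, or the dependence of its cost on the load. To our knowledge the connection with selfish routing is new. For selfish routing itself, the worst ratio $R$ on parallel exponential servers is due to Haviv and Roughgarden [11]. Our comparisons use the variational inequality method of [5] and examples of the kind used in [20].

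Several ways of avoiding bias are also known. Fu [8] rescales the derivative for a single queue so that it can be estimated without bias, but such a scale factor would differ between processors. One can instead carry the derivative state from one update to the next [4, 18], or, given a simulator, use unbiased methods for stationary means and their derivatives [10, 24]. Our estimator needs only the passive observation of one busy period.

Section 2 formulates the problem and Section 3 identifies the limit of the algorithm. Sections 4 and 5 evaluate its cost, Section 6 gives unbiased estimators, and Section 7 concludes. The proofs are in the appendices.

## 2 Problem Formulation

We consider $C$ sources and $R$ processors.

- *Arrival process.* Calls reach the sources in independent Poisson streams with rates $\lambda_c>0$. Put $\lambda=\sum_c\lambda_c$.

- *Call processing requirements.* Processor $r$ serves calls in order of arrival. Its service times are positive and independent, with law $G_r$, mean $m_r=1/\mu_r$ and finite second moment $s_r$.

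- *Routing policy.* Source $c$ chooses route $i\in K_c$ with probability $x_i$. A route may include fixed random choices. Each call uses at least one processor and none twice, and a call on route $i$ uses processor $r$ with probability $p_{ri}$. The arrival rate and utilization of that processor are
$$\gamma_r(x)=\sum_c\lambda_c\sum_{i\in K_c}p_{ri}x_i,\qquad \rho_r(x)=m_r\gamma_r(x).$$
The feasible set is $S=\prod_cS_c$, where $S_c$ is defined by $\sum_{i\in K_c}x_i=1$ and bounds $0\le l_i\le x_i\le b_i$.

- *Order of processing.* Every network in this paper is of one of two kinds. In a *sequential* network, a call visits its processors in turn, service is exponential, and the processors can be numbered so that every path is increasing. In a *simultaneous* network, a call joins all its processors on arrival, and the service laws are arbitrary.

The example in [21] is sequential. Ordinary load balancing, in which each route is a single processor, is simultaneous. We speak of *parallel processors* when, in addition, there is only one source.

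Under a fixed stable policy, each processor in steady state is an $M/G/1$ queue. For a queue $(\gamma,G)$ with $\rho=\gamma m<1$, the mean number present and the marginal delay are
$$Q(\gamma)=\rho+\frac{\gamma^2s}{2(1-\rho)},\qquad f(\gamma,G)=Q'(\gamma)=m+\gamma s\,j(\rho),\qquad j(\rho)=\frac{2-\rho}{2(1-\rho)^2}. \tag{1}$$
The problem is to find
$$D^*=\min_{x\in S}D(x),\qquad D(x)=\frac1\lambda\sum_rQ_r(\gamma_r(x)). \tag{2}$$
Here $D$ is the mean total delay of a call over the processors it uses. In sequential networks and in ordinary load balancing, this is the mean setup time.

We call $x\in S$ an *equilibrium for the prices* $g_1,\dots,g_R$ if
$$\sum_r g_r(\gamma_r(x))\,\bigl(\gamma_r(x)-\gamma_r(y)\bigr)\le0\qquad\text{for all }y\in S. \tag{3}$$
Thus no source can move traffic to a cheaper route within its bounds. The equilibria for the marginal delays are the optimal policies. The equilibria for the calls' own mean delays are the *Wardrop equilibria* [2].

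## 3 The Limit of the Stepsize-Controlled Algorithm

### 3.1 Gradient Estimation

Let $\omega$ be the record of a busy period. It has $N$ calls, with arrival times $0=e_1<\dots<e_N$ and service times $\sigma_1,\dots,\sigma_N$. The departure times are $d_k=\sigma_1+\dots+\sigma_k$, and the length is $B=d_N$. When $\gamma=0$, a busy period means the service of one test packet.

A *ratio estimator* based on $L$ independent busy periods has the form
$$F^L=\frac{Z(\omega_1)+\dots+Z(\omega_L)}{N(\omega_1)+\dots+N(\omega_L)}, \tag{4}$$
where $Z$ is a function of the record alone. It is *consistent* for a quantity on a family of queues if $E|Z|<\infty$ and $EZ/EN$ equals that quantity for every stable queue in the family. We use two families: all $M/M/1$ queues, and all $M/G/1$ queues with $s<\infty$. The first suffices whenever the processors are exponential.

The main example is Infinitesimal Perturbation Analysis (IPA) [22], as used in Appendix A of [21]. The marginal delay is the mean delay plus $\gamma$ times its derivative. The first term is estimated by the average of $d_k-e_k$. The second is estimated by the average of $e_k$, since the estimate of $\gamma$ cancels. Hence
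$$Z_{\rm IPA}=\sum_{k=1}^N d_k .$$
Its consistency is verified in Appendix A.

For $t\ge0$, let $G^t$ be the law proportional to $e^{-t\sigma}G(d\sigma)$. Let $V$ be the minimum of $L$ independent uniform variables on $[0,1]$.

**THEOREM 1:** Let $(\gamma,G)$ be stable and let $E|Z|<\infty$. Write $\zeta(\gamma,G)=EZ/EN$ for the large-sample limit of (4). Then, for every $L\ge1$,
$$EF^L=E\,\zeta\bigl(\gamma(1-V),\,G^{\gamma V}\bigr). \tag{5}$$

PROOF: (See Appendix A.)

Both of our families are closed under the change of queue in (5). Therefore *all consistent ratio estimators of a given quantity have the same bias.*

Now suppose that a sojourn of length $t$ at a processor costs $\varphi(t)$, where $\int_0^\infty|\varphi(t)|e^{-\delta t}dt<\infty$ for all $\delta>0$. In an $M/M/1$ queue with spare capacity $\delta=\mu-\gamma$, a call's own expected cost is
$$w(\delta)=\int_0^\infty\varphi(t)\,\delta e^{-\delta t}dt .$$
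The marginal cost is $\partial[\gamma w(\mu-\gamma)]/\partial\gamma=w(\delta)-\gamma w'(\delta)$.

**THEOREM 2:** If a ratio estimator is consistent for the marginal cost on $M/M/1$ queues, then
$$EF^L=w(\delta)+\frac{L-2}{2}\,E\bigl[w(\delta)-w(\delta+2\gamma V)\bigr]. \tag{6}$$
In particular, for $L=2$ its expectation is exactly the call's own cost $w(\delta)$.

PROOF: (See Appendix A.)

Write $g_L(\gamma)$ for the common mean of the consistent ratio estimators of the marginal delay, and put $h=(\mu-\gamma)g_L(\gamma)$. For exponential service, set $q=\rho/(1-\rho)$. Taking $\varphi(t)=t$ in (6) gives
$$g_L=\frac{h}{\mu-\gamma},\qquad h=1+(L-2)\,E\frac{qV}{1+2qV},\qquad\text{whereas}\qquad f=\frac{1+q}{\mu-\gamma}. \tag{7}$$
The delay imposed on others is thus counted in part when $L\ge3$, ignored when $L=2$, and counted *with the wrong sign* when $L=1$.

**LEMMA 1:** For every service law with $s<\infty$ and every $L\ge1$:

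(i) $g_L$ is continuous and strictly increasing on $[0,\mu)$, with $g_L(0)=m$ and $g_L\le\min\{f,\ Lm/(1-\rho)\}$.

(ii) $h\to L/2$ as $\rho\to1$.

(iii) If $E\sigma^3\le\kappa ms$, then
$$\frac f{g_L}\le1+\frac{12\kappa\rho}{L(1-\rho)} .$$

PROOF: (See Appendix A.)

### 3.2 Algorithm

Fix $L$ and $X^{(1)}\in S$. Iteration $n$ has three steps.

1. The sources route calls according to $X^{(n)}$. In a sequential network, measurement is postponed until the network has emptied and a further time $\theta_n$ has passed. The deterministic times $\theta_n$ may tend to infinity arbitrarily slowly. A simultaneous network needs no such wait.

2. Each processor $r$ observes the next $L$ busy periods that begin, and reports an estimate $F_r$ computed from them.

3. When all reports are in, each source sets
$$X^{(n+1)}(c)=\Pi_{S_c}\Bigl[X^{(n)}(c)-a_n\Bigl(\sum_rp_{ri}F_r\Bigr)_{i\in K_c}\Bigr], \tag{8}$$
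where $\Pi_{S_c}$ is Euclidean projection.

Away from the bounds, the projection subtracts the average of the route estimates. This is the step of [21], up to a positive constant for each source. At the bounds we use projection in place of the active-set rule given there.

### 3.3 Assumptions and Convergence

*A1 Stability.* The set $S$ is nonempty, and $\rho_r(x)<1$ for all $r$ and all $x\in S$.

*A2 Stepsize conditions.* The $a_n$ are deterministic and positive, with $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

*A3 Moments of the reports.* When computed from independent busy periods of $(\gamma,G_r)$, the report $F_r$ has a second moment that is bounded over $\gamma\in\gamma_r(S)$. Its mean $g_r(\gamma)$ is continuous and nondecreasing on that range.

IPA satisfies A3 under A1, by Lemma 1 and the bound $F^L\le\sum_lB(\omega_l)$.

**THEOREM 3:** Under A1–A3, the distance from $X^{(n)}$ to the set of equilibria for the prices $g_r$ tends to zero almost surely. In particular:

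(a) If the reports are consistent ratio estimators of the marginal delay, then $D(X^{(n)})$ converges almost surely to a constant $D_L$. This constant does not depend on the estimator, the stepsizes or the initial policy.

(b) Suppose that service is exponential, $L=2$, and the reports are consistent ratio estimators of the marginal cost for a nondecreasing $\varphi$. Then $X^{(n)}$ approaches the Wardrop equilibria for the calls' own costs $w(\mu_r-\gamma_r)$.

PROOF: (See Appendix B.)

### 3.4 Discussion

Subtracting the average does not cancel the bias. For exponential service, (5) gives
$$\frac{g_L}{f}=E\,\frac{1+\rho V}{(1+2qV)^2}.$$
This is strictly decreasing in $\rho$, since the logarithmic derivative of the integrand is
$$\frac V{1+\rho V}-\frac{4V(1+q)^2}{1+2qV}<0 .$$
Now consider parallel processors, two of which have different rates and have optimal fractions strictly between their bounds. At the optimum their marginal delays $1/(\mu(1-\rho)^2)$ agree, so their utilizations differ. Their prices $g_L$ therefore differ too, and the unique optimum violates (3). Hence $D_L>D^*$ for every $L$.

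The loss happens to be small in the network simulated in [21]. There, a total rate of 3 is split among processors of rates 5, 2 and 1.1. Six further processors of rate 2 each carry rate 1 under every policy. To satisfy A1, take $l_i=0$ and bound the fractions sent to the two slower processors of the first bank by $1/2$ and $1/3$.

The optimum sends about 15% of the calls to the second processor, and $D^*\approx2.444$. For $L=1$ or $2$, formulas (3) and (7) show that the limit sends *every* call to the first processor, so that $D_L=2.5$. The limit does no balancing at all, yet it loses only 2.3%. The simulations in [21] used $L=1$ for stepsize control, mostly with a finite-difference version of IPA, so this calculation suggests why the bias appeared harmless.

## 4 The Cost of the Bias

In this section and the next, every network satisfies A1, and $D_L$ is the limit in Theorem 3(a).

**THEOREM 4:**

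(a) Over all networks with $R$ exponential processors,
$$\sup\frac{D_L}{D^*}=\begin{cases}2R-1,&L=1,\\ R,&L\ge2.\end{cases}$$
The supremum is approached by parallel processors.

(b) With general service laws, $D_L/D^*$ is unbounded for each $L$. This holds even for two parallel processors with utilizations at most $1/2$. The ratio of $D_L$ to the delay at the Wardrop equilibrium is then unbounded as well.

PROOF: (See Appendix B.)

Larger samples do help once the load and the variability of service are limited. Let $\rho_r^*$ denote the utilizations at the optimum.

**THEOREM 5:** Let $0<\epsilon<1$ and put $\tau=1/(L\epsilon)$.

(a) Suppose that $\rho^*_r\le1-\epsilon$ and $\int\sigma^3\,G_r(d\sigma)\le\kappa m_rs_r$ for every $r$. Then, with $t=12\kappa\tau$,
$$\frac{D_L}{D^*}-1\le\min\{2t,\ 11t^2\}.$$

(b) If $\epsilon<1/2$, the supremum of $D_L/D^*-1$ over systems of parallel exponential processors with $\max_r\rho_r^*\le1-\epsilon$ is at least $\min\{\tau,\tau^2\}/40$.

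PROOF: (See Appendix B.)

Exponential service has $\kappa=3$, so the two bounds agree up to absolute constants in that case. To guarantee a small relative loss $\eta$ in all such networks, a sample of order $1/(\epsilon\sqrt\eta)$ busy periods is necessary and sufficient. The upper bound does not depend on the topology or on the numbers of sources and processors.

## 5 Heavy Traffic

Theorem 2 gives exact selfishness for exponential service and $L=2$. Near saturation, the same equilibrium governs every $L$ and every service law.

Let $x^L$ be an equilibrium for the prices $g_L$. Let $x^W$ be an equilibrium for the prices $1/(\mu_r-\gamma_r)$, that is, a Wardrop equilibrium of the exponential network with the same mean service times.

**THEOREM 6:** Fix $L$, the routes and the service laws. Consider any sequence of arrival rates and bounds satisfying A1. For every processor with $\rho_r(x^W)\to1$,
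$$\frac{1-\rho_r(x^L)}{1-\rho_r(x^W)}\longrightarrow1 .$$
In particular, take parallel processors with $\Delta=\sum_r\mu_r-\lambda\downarrow0$ and bounds $0\le\gamma_r\le\mu_r-\Delta^2$. With $\beta_r=s_r/(2m_r^2)$,
$$\frac{D_L}{D^*}\longrightarrow\frac{R\sum_r\beta_r\mu_r}{\bigl(\sum_r\sqrt{\beta_r\mu_r}\bigr)^2}. \tag{9}$$

PROOF: (See Appendix B.)

The limit (9) does not involve $L$. It equals one exactly when all the products $\beta_r\mu_r$ agree.

## 6 Unbiased Estimation Schemes

The usual bias correction does not restore the correct order of growth. By Lemma 1(ii), the jackknife estimator has mean
$$Lg_L-(L-1)g_{L-1}\sim\frac{(2L-1)m}{2(1-\rho)},$$
whereas $f$ grows like $(1-\rho)^{-2}$. We use instead the branching structure of a busy period [16].

Let $J_k$ be the number of arrivals during the $k$-th service. After the first service, the queue length descends from $J_1$ to zero. Cut its path at the first visits to $J_1-1,\dots,0$, and shift each piece so that it runs from 1 to 0. This gives the *sub-busy periods* $\omega^{(1)},\dots,\omega^{(J_1)}$.

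Also assign each call a *generation* $\nu_k$. The first call has generation 0, and a call that arrives during the service of a call of generation $\nu$ has generation $\nu+1$. Define
$$\Psi=\sigma_1+\frac12\sum_{k=1}^N(\nu_k+2)\,\sigma_kJ_k . \tag{10}$$

**THEOREM 7:** Consider a stable $M/G/1$ queue with $s<\infty$.

(a) For every $Z$ with $E|Z|<\infty$, the statistic $Z(\omega)-\sum_{i\le J_1}Z(\omega^{(i)})$ is unbiased for $EZ/EN$.

(b) The statistic $\Psi$ is unbiased for $f$. If $E\sigma^4<\infty$, its variance is bounded on compact sets of stable rates, and
$$\frac{\operatorname{Var}\Psi}{f^2}\sim\frac{5s}{m^2(1-\rho)}\qquad(\rho\to1).$$

(c) Suppose that an estimator uses one busy period and the following idle period, and is unbiased for $f$ in every $M/M/1$ queue with $0<\rho<1$. Then its variance is at least $f^2\,[4\rho^2+(1+\rho)^2]/(1-\rho)$.

PROOF: (See Appendix A.)

For exponential service in heavy traffic, the relative variances in (b) and (c) are asymptotic to $10/(1-\rho)$ and $8/(1-\rho)$. By Theorem 3, under A1, A2 and finite fourth moments, the algorithm with $L=1$ and reports $\Psi$ satisfies $D(X^{(n)})\to D^*$ almost surely. It uses no knowledge of the arrival rates or the service laws.

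## 7 Conclusions

We have identified the limit of stepsize-controlled load balancing when marginal delays are estimated by per-call averages over a fixed number of busy periods. In exponential networks the limit is the selfish equilibrium when two busy periods are used, and no fixed number gives a better worst case. Letting the sample grow, as in sampling control, is one remedy. The estimator (10) is another, and it needs only one busy period.

Our results do not cover estimators whose formulas involve the unknown rates, or sources that update asynchronously. Nor do they cover sequential networks with cycles or non-exponential service, whose internal streams need not be Poisson.

## 8 Appendix A: Derivative Estimation

We use the standard facts that $EN=1/(1-\rho)$, that $EB=m/(1-\rho)$, and that $N$ and $B$ have finite second moments when $s<\infty$. Given the first service and the arrivals during it, the sub-busy periods are independent copies of a busy period, by the strong Markov property at departures. Also,
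$$EJ_1=\rho,\qquad E\,\sigma_1J_1=\gamma s,\qquad E\,J_1(J_1-1)=\gamma^2s .$$

Grouping departures by sub-busy period gives
$$Z_{\rm IPA}(\omega)=\sigma_1N+\sum_iZ_{\rm IPA}(\omega^{(i)})+\sum_{i<i'}B(\omega^{(i)})N(\omega^{(i')}).$$
Since $Z_{\rm IPA}\le BN$ is integrable, we may take expectations:
$$(1-\rho)EZ_{\rm IPA}=m+\frac{\gamma s}{1-\rho}+\frac{\gamma^2sm}{2(1-\rho)^2}=f .$$
This is the consistency of IPA.

**PROOF OF THEOREM 1:** We combine the integral representation of a reciprocal [6] with the exponential change of measure familiar from branching processes [17].

On the set of possible records with $N$ calls, the law of a busy period is
$$P(d\omega)=\gamma^{N-1}e^{-\gamma B}\,de_2\cdots de_N\,G(d\sigma_1)\cdots G(d\sigma_N).$$
For $0<u<1$, let $P_u$ be the corresponding law for the queue $(\gamma u,G^{\gamma(1-u)})$. Weighting by a decreasing function cannot raise the mean service time, so this queue is stable and $P_u$ has total mass one. Substitution gives
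$$P_u(d\omega)=\frac{z^N}{u}P(d\omega),\qquad z=z(u)=\frac{u}{\int e^{-\gamma(1-u)\sigma}G(d\sigma)}.$$
Hence $Ez^N=u$. So $z(u)$ is the inverse of the generating function of $N$, and
$$du=E[Nz^N]\,\frac{dz}z,\qquad \frac{E[Zz^N]}{E[Nz^N]}=\zeta\bigl(\gamma u,G^{\gamma(1-u)}\bigr).$$

Now apply $1/k=\int_0^1z^{k-1}dz$ to the denominator of (4). Symmetry, independence and Fubini's theorem give
$$EF^L=L\int_0^1E[Zz^N]\,(Ez^N)^{L-1}\frac{dz}{z}=\int_0^1Lu^{L-1}\,\zeta\bigl(\gamma u,G^{\gamma(1-u)}\bigr)\,du .$$
Since $Lu^{L-1}$ is the density of $1-V$, this is (5). $\square$

**PROOF OF THEOREM 2:** The modified queue is $M/M/1$, with arrival rate $\gamma u$ and service rate $\mu+\gamma(1-u)$. Its spare capacity is $\delta_u=\delta+2\gamma(1-u)$, so its marginal cost is
$$w(\delta_u)-\gamma u\,w'(\delta_u)=\frac1{2u}\,\frac d{du}\bigl[u^2w(\delta_u)\bigr].$$
By Theorem 1 and integration by parts,
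$$EF^L=\frac L2\int_0^1u^{L-2}\,d\bigl[u^2w(\delta_u)\bigr]=\frac L2\,w(\delta)-\frac{L-2}2\int_0^1Lu^{L-1}w(\delta_u)\,du .$$
The boundary term $u^Lw(\delta_u)$ vanishes at zero for every $L\ge1$. This is (6). $\square$

**PROOF OF LEMMA 1:** Put $v=1-u$ and $t=\gamma v$. Let $m(t)$ and $s(t)$ be the first two moments of $G^t$. Both are continuous and nonincreasing, and $m'(t)=m(t)^2-s(t)$. The modified queue has utilization and marginal delay
$$\rho_u=\gamma u\,m(t)\le u\rho,\qquad f_u=m(t)+\gamma u\,s(t)\,j(\rho_u).$$
By Theorem 1, $g_L=\int_0^1Lu^{L-1}f_u\,du$.

(i) Change the variable to $t$ and integrate the term $m(t)$ by parts. This gives
$$g_L(\gamma)=m+\int_0^\gamma\Bigl(1-\frac t\gamma\Bigr)^L\Bigl[L\,s(t)\,j\bigl((\gamma-t)m(t)\bigr)-s(t)+m(t)^2\Bigr]dt .$$
Since $j\ge1$ and $j$ is increasing, the integrand is positive and increasing in $\gamma$. Strict monotonicity, continuity and the value at zero follow.

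Next, $f_u\le f$ gives $g_L\le f$. Finally, $g_L$ is the mean of the IPA estimator, which is at most $\sum_lB(\omega_l)$. Hence $g_L\le L\,EB$.

(ii) As $(u,\rho)\to(1,1)$,
$$\frac{d\rho_u}{du}=\gamma m(t)+\gamma^2u\bigl(s(t)-m(t)^2\bigr)\to\frac s{m^2},\qquad Lu^{L-1}(1-\rho_u)^2f_u\to\frac{Ls}{2m}.$$
Given $\eta>0$, we may therefore choose $u_0<1$ with the following property. For $u,\rho\ge u_0$, the integrand $Lu^{L-1}f_u$ is within a factor $1\pm\eta$ of
$$\frac{Lm}2\,\frac d{du}\frac1{1-\rho_u}.$$
The integral of this expression over $[u_0,1]$ is $Lm/(2(1-\rho))+O(1)$. The integral of $Lu^{L-1}f_u$ over $[0,u_0]$ is $O(1)$, because $\rho_u\le u_0$ there. Let $\rho\to1$ and then $\eta\to0$.

(iii) Assume $\rho>0$ and write $\varepsilon=1-\rho$. The Cauchy–Schwarz inequality gives $1\le s/m^2\le\kappa$. From $1-t\sigma\le e^{-t\sigma}\le1$ we obtain
$$m(t)\ge m(1-\kappa\rho v),\qquad s(t)\ge s(1-\kappa\rho v),\qquad \rho_u\ge\rho-2\kappa\rho v .$$
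The function $j$ is convex and increasing, and $j'(\rho)\le2j(\rho)/\varepsilon$. Hence $j(\rho_u)\ge j(\rho)(1-4\kappa\rho v/\varepsilon)$.

A product of numbers in $[0,1]$ falls short of 1 by at most the sum of their shortfalls. Therefore
$$f-f_u\le\kappa\rho v\,m+(f-m)\Bigl(v+\frac{5\kappa\rho v}\varepsilon\Bigr).$$
Moreover $(f-m)/m\le\kappa\rho/\varepsilon^2$ and $\varepsilon^2+\rho\ge\varepsilon$, so
$$\frac{f-m}f\le\frac{\kappa\rho}{\varepsilon^2+\kappa\rho}\le\frac{\kappa\rho}\varepsilon .$$
It follows that $f_u\ge f\,(1-bv)^+$, where $b=6\kappa\rho/\varepsilon$.

Put $y=L/b$. Since $P(V>v)\le e^{-Lv}$,
$$\frac{g_L}f\ge E(1-bV)^+\ge\int_0^1(1-e^{-y\xi})\,d\xi=1-\frac{1-e^{-y}}y\ge\frac y{y+2}.$$
The last step is the elementary inequality $e^{-y}\ge(2-y)/(2+y)$. Thus $f/g_L\le1+2b/L$. $\square$

**PROOF OF THEOREM 7:** (a) The expectation is $EZ-EJ_1\cdot EZ=(1-\rho)EZ=EZ/EN$. In the theory of random trees, this statistic is called the toll function of $Z$ [1, 14].

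(b) The expected size of generation $\nu$ is $\rho^\nu$. Given the earlier generations, its members have independent pairs $(\sigma,J)$, each distributed as $(\sigma_1,J_1)$. Thus
$$E\Psi=m+\frac{\gamma s}2\sum_{\nu\ge0}(\nu+2)\rho^\nu=m+\gamma s\,j(\rho)=f .$$

Let $T$ be the sum in (10), and put $\varepsilon=1-\rho$. A call of generation $\nu$ and its descendants contribute to $T$ an expected amount
$$y_\nu=\gamma s\sum_{k\ge0}(\nu+k+2)\rho^k=\gamma s\Bigl(\frac{\nu+2}\varepsilon+\frac\rho{\varepsilon^2}\Bigr).$$
Reveal the generations one at a time. The resulting martingale increment of $T$ at generation $\nu$ is a sum, over its members, of independent centered copies of $(\nu+2)\sigma J+y_{\nu+1}J$. Hence
$$\operatorname{Var}T=\sum_{\nu\ge0}\rho^\nu\operatorname{Var}\bigl((\nu+2)\sigma J+y_{\nu+1}J\bigr).$$
Since $E(\sigma J)^2=\gamma^2E\sigma^4+\gamma E\sigma^3$, this is bounded on compact sets of stable rates.

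As $\rho\to1$, we have $\operatorname{Var}J\to s/m^2$ and $\sum_\nu\rho^\nu(\nu+2)^2=O(\varepsilon^{-3})$, while
$$\sum_\nu\rho^\nu y_{\nu+1}^2\sim\frac{\gamma^2s^2}{\varepsilon^5}\int_0^\infty e^{-\xi}(1+\xi)^2d\xi=\frac{5\gamma^2s^2}{\varepsilon^5}.$$
The cross terms, and the term $\sigma_1$ in $\Psi$, are negligible by the Cauchy–Schwarz inequality. The claim follows from $\operatorname{Var}\Psi\sim\frac14\operatorname{Var}T$ and $f\sim\gamma s/(2\varepsilon^2)$.

(c) If $I$ is the idle period, the likelihood is $\gamma^N\mu^Ne^{-\gamma(B+I)-\mu B}$. The variables $N$, $B$ and $I$ have exponential moments, locally uniformly in the parameters, so the Cramér–Rao inequality applies. The information matrix for $(\log\gamma,\log\mu)$ is diagonal, with entries
$$\gamma E(B+I)=\mu EB=1/\varepsilon .$$
The gradient of $f=\mu/(\mu-\gamma)^2$ in these coordinates is $(f/\varepsilon)(2\rho,\,-1-\rho)$. The bound follows. $\square$

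## 9 Appendix B: Convergence and Cost

**PROOF OF THEOREM 3:** We first show that, given the history before iteration $n$, each report has a uniformly bounded second moment and has mean $g_r(\gamma_r(X^{(n)}))+o(1)$. The error is uniform over histories.

In a simultaneous network, processor $r$ receives a Poisson stream of rate $\gamma_r(X^{(n)})$ throughout the iteration. The observed busy periods are independent with the required law, so there is no error term.

For a sequential network we use the following facts [15, Chapter 3]. A stable open network of exponential FIFO queues, with Poisson traffic on fixed paths, is an ergodic Markov chain. Its stationary law $\pi_x$ has product form and gives the empty state mass $\prod_r(1-\rho_r)$. In steady state, the departure streams of the paths are independent Poisson processes.

Apply the last fact to processors $1,\dots,r-1$. It shows that under $\pi_x$ processor $r$ is an $M/M/1$ queue, so its report has the moments in A3.

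By A1, the empty state is reached in finite time, and its stationary mass is at least some $\pi_0>0$ throughout $S$. Let $\psi$ be the density, relative to $\pi_x$, of the law at time $\theta$ after an empty state. Invariance of $\pi_x$ gives $\psi\le1/\pi_0$. Hence
$$E F_r^2\le\frac{E_{\pi_x}F_r^2}{\pi_0},\qquad |EF_r-g_r|^2\le\frac{E_{\pi_x}F_r^2}{\pi_0}\,E_{\pi_x}|\psi-1| .$$
The last factor is an $\ell^1$ distance to stationarity, and it decreases to zero as $\theta\to\infty$. It is continuous in $x$, because the product form is continuous and the transition rates are bounded and affine in $x$. By Dini's theorem it tends to zero uniformly on $S$. This proves the claim about the reports.

Now define the convex potential
$$\Phi(x)=\sum_r\int_0^{\gamma_r(x)}g_r(\gamma)\,d\gamma ,$$
extending each $g_r$ by constants outside $\gamma_r(S)$. Its set of minimizers $S^\circ$ is the set of solutions of (3). Give policies the inner product $\sum_c\lambda_c\sum_{i\in K_c}x_iy_i$. In this inner product the gradient of $\Phi$ has components $\sum_rp_{ri}g_r$, and (8) is a projected stochastic gradient step.

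Let $Y_n$ be the squared distance from $X^{(n)}$ to $S^\circ$. Convexity and the nonexpansiveness of projection give
$$Y_{n+1}\le Y_n-2a_n\bigl(\Phi(X^{(n)})-\min_S\Phi-\eta_n\bigr)+\xi_n,\qquad 0\le\eta_n\to0 .$$
Here $\xi_n$ is the sum of a martingale difference of variance $O(a_n^2)$ and a nonnegative term of mean $O(a_n^2)$. So $\sum\xi_n$ converges almost surely.

Fix $\eta>0$. By compactness, for large $n$ the bracket exceeds a positive constant whenever $Y_n\ge\eta$. Since $\sum a_n=\infty$, we have $Y_n<\eta$ infinitely often. For large $k$, let $n$ be the last such time before $k$. Then
$$Y_k\le\eta+2a_n\eta_n+\sum_{i=n}^{k-1}\xi_i\le2\eta .$$
Thus $Y_n\to0$.

In case (a), the prices are strictly increasing by Lemma 1. All points of $S^\circ$ therefore have the same arrival rates, and so the same value of $D$. Case (b) follows from Theorem 2. $\square$

**PROOF OF THEOREM 4:** (a) Let $q_r$ and $q_r^*$ be the mean numbers present at the equilibrium and at the optimum. Put $M=\max_rq_r^*$, so that $M\le\lambda D^*$. We have
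$$\frac{\gamma_r-\gamma_r^*}{\mu_r-\gamma_r}=\frac{1+q_r}{1+q_r^*}-1\ge\frac{q_r-M}{1+M}.$$
Regard $h$ in (7) as a function of $q$. Then (3) gives
$$\sum_rh(q_r)(q_r-M)\le0. \tag{11}$$

For $L\ge2$, the function $h$ is nondecreasing, so $h(q_r)(q_r-M)\ge h(M)(q_r-M)$. Therefore $\lambda D_L=\sum_rq_r\le RM$. Sharpness follows from (9), which is proved independently below: take $\beta_r=1$, $\mu_2=\dots=\mu_R=1$ and $\mu_1\to\infty$.

For $L=1$ we have $1/2<h\le1$. Put $P_+=\sum_r(q_r-M)^+$ and $P_-=\sum_r(M-q_r)^+$. Then (11) gives $P_+\le2P_-$. If $P_+=0$, then $\sum_r q_r\le RM$. Otherwise $P_-\le(R-1)M$, and
$$\sum_rq_r=RM+P_+-P_-\le(2R-1)M .$$

For sharpness at $L=1$, take one processor of rate 1 and $R-1$ processors of rate $\delta\downarrow0$. Choose $\lambda<1$ so that the price of the fast processor at rate $\lambda$ is $1/\delta$, which is the price of an unused slow processor. Sending all calls to the fast processor then satisfies (3). By Lemma 1(ii), $1-\lambda\sim\delta/2$, so $\lambda D_L\sim2/\delta$.

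Take $l_i=0$ and $b_1=1$, and let the bounds allow each slow processor a rate of at most $\delta(1-\sqrt\delta)$. At that rate each holds at most $\delta^{-1/2}$ calls on average, and the fast processor has spare capacity $(R-\frac12+o(1))\delta$. Hence
$$\lambda D^*\le\frac{1+o(1)}{(R-\frac12)\delta},$$
and the ratio approaches $2R-1$.

(b) Let $\lambda=1$ and allow all fractions in $[0,1]$. Give processor 1 mean $1/(8L)$ and second moment $s$. Let processor 2 be exponential with rate 2. By Lemma 1(i), the price of processor 1 never exceeds $1/7$, while that of processor 2 is at least $1/2$. So all calls go to processor 1, and $D_L>s/2$.

The mean delay at processor 2 never exceeds 1. The delay at the Wardrop equilibrium is therefore at most 1, and so is $D^*$. Let $s\to\infty$. $\square$

**PROOF OF THEOREM 5:** (a) Express each $Q_r$ as a function of utilization, and drop the index:
$$Q=\rho+\frac{\beta\rho^2}{1-\rho},\qquad Q'=1-\beta+\frac\beta{(1-\rho)^2},\qquad \beta=\frac s{2m^2}\ge\frac12 .$$
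Let $\rho$ be the equilibrium utilization. Put $\hat g=g_L/m$ at equilibrium and $Q^*=Q(\rho^*)$. Then (3) gives $\sum_r\hat g\,(\rho-\rho^*)\le0$.

If $\rho\le\rho^*$, then convexity and $\hat g\le Q'$ give
$$\hat g\,(\rho^*-\rho)\le Q^*-Q. \tag{12}$$

If $\rho>\rho^*$, put $y=(1-\rho)/(1-\rho^*)\in(0,1)$ and consider the secant slope
$$\chi=\frac{Q-Q^*}{\rho-\rho^*}=1-\beta+\frac\beta{(1-\rho)(1-\rho^*)}.$$
Let $\alpha=(1-\beta)(1-\rho)^2/\beta$. Since $-1<\alpha\le y$,
$$\frac\chi{Q'}=\frac{\alpha+y}{\alpha+1}\le\frac{2y}{1+y}.$$
Lemma 1(iii) gives $Q'/\hat g\le1+t\rho/y$. Multiplying these bounds,
$$\frac\chi{\hat g}\le1+\frac{2t\rho-(1-y)}{1+y}\le1+2t. \tag{13}$$

By (13), (3) and (12), in that order,
$$\sum_{\rho>\rho^*}(Q-Q^*)\le(1+2t)\sum_{\rho\le\rho^*}(Q^*-Q).$$
Hence $\lambda(D_L-D^*)\le2t\,\lambda D^*$. This proves the first bound, and also the second when $t>1/4$.

Now let $t\le1/4$. By (3) and (12),
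$$\lambda(D_L-D^*)\le\sum_{\rho>\rho^*}(\rho-\rho^*)(\chi-\hat g).$$
By (13), a term can be positive only if $1-y<2t\rho$. In that case $y\ge1/2$ and $\rho\le2\rho^*$. Since $1-\beta\le\beta$, we also have
$$(\rho-\rho^*)\chi\le\frac{2\beta(1-y)}{y(1-\rho^*)}.$$
A positive term is at most $(\rho-\rho^*)\chi\,(\chi/\hat g-1)$, and so at most
$$\frac{2\beta(1-y)\bigl(2t\rho-(1-y)\bigr)}{y(1+y)(1-\rho^*)}\le\frac83\,\frac{\beta t^2\rho^2}{1-\rho^*}\le\frac{32}3\,t^2\,\frac{\beta\rho^{*2}}{1-\rho^*}\le11t^2Q^* .$$
Summing over processors proves the second bound.

(b) We first show that for exponential service
$$g_L\le\frac f{1+q/L}. \tag{14}$$
For $L=1$ this follows from $h\le1$. For $L\ge2$, apply Jensen's inequality to (7), with $EV=1/(L+1)$:
$$h\le\frac{L+1+Lq}{L+1+2q}\le\frac{1+q}{1+2q/(L+1)}\le\frac{1+q}{1+q/L}.$$

Fix $\epsilon'\in(\epsilon,1/2)$. Take one processor of rate 1 and $R-1$ processors of rate $\epsilon'^2$. The only bounds, apart from $0\le x_i\le1$, limit the slow processors to utilization $1/2$. Choose $\lambda<1$ so that the price of the fast processor at rate $\lambda$ is $\epsilon'^{-2}$. The equilibrium then uses only that processor.

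Write $1-\lambda=y\epsilon'$ and $\tau'=1/(L\epsilon')$. By (14), $y<1$, so $\lambda>1/2$. A second use of (14) gives $y^2+\tau'y/2\le1$. Hence $z=(1-y)/y$ satisfies $z\ge\tau'/4$.

The optimum treats the slow processors equally. As $R\to\infty$, the total mean number present, as a function of the fast utilization $\rho\in[0,\lambda]$, converges uniformly to
$$\frac\rho{1-\rho}+\frac{\lambda-\rho}{\epsilon'^2}.$$
This has the unique minimizer $1-\epsilon'$ and the minimum value $(2-y)/\epsilon'-1$. So for large $R$ all optimal utilizations are below $1-\epsilon$. Since $\lambda D_L=1/(y\epsilon')-1$,
$$\lim_{R\to\infty}\frac{D_L}{D^*}-1\ge\frac{(1-y)^2}{2y}=\frac{z^2}{2(1+z)}\ge\frac{\tau'^2}{32+8\tau'}\ge\frac{\min\{\tau',\tau'^2\}}{40}.$$
Let $\epsilon'\downarrow\epsilon$. $\square$

**PROOF OF THEOREM 6:** Put $z_r=(1-\rho_r(x^W))/(1-\rho_r(x^L))$, and let $h_r$ be the value of $h$ at processor $r$ under $x^L$. By Lemma 1(i) and (ii), the $h_r$ lie between positive constants. Testing each equilibrium against the other in (3) gives
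$$\sum_rh_r(z_r-1)\le0,\qquad\sum_r(z_r^{-1}-1)\le0 .$$
So the $z_r$ also lie between positive constants.

Every subsequence has a further subsequence along which all $\rho_r(x^W)$ converge, and it suffices to argue along the latter. Let $H$ be the set of processors whose limit is 1. Under both policies, utilizations tend to 1 on $H$ and stay away from 1 elsewhere. In particular, $\gamma_r(x^L)-\gamma_r(x^W)\to0$ on $H$, and both sets of prices are bounded off $H$.

We use Hoffman's bound [12]. It says that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining constraints, where the constant depends only on the constraint matrix. In the route flows $\lambda_cx_i$, our constraint matrices are fixed. Hence there are policies $y\in S$ such that $\gamma_r(y)=\gamma_r(x^W)$ on $H$ and $\gamma_r(y)-\gamma_r(x^L)\to0$ for all $r$.

Test $x^L$ against $y$ in (3), and use $h_r\to L/2$ on $H$. This gives $\sum_{r\in H}(z_r-1)\le o(1)$. Exchanging the roles of the two equilibria gives $\sum_{r\in H}(z_r^{-1}-1)\le o(1)$. Adding,
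$$\sum_{r\in H}\frac{(z_r-1)^2}{z_r}\le o(1),$$
so $z_r\to1$ on $H$.

For the parallel processors in the statement, $x^W$ leaves spare capacity $\Delta/R$ at each processor when $\Delta$ is small. Since $Q_r=\beta_r\mu_r/(\mu_r-\gamma_r)+O(1)$, we obtain
$$\lambda D_L\sim\frac R\Delta\sum_r\beta_r\mu_r .$$
By the Cauchy–Schwarz inequality, $\sum_r\beta_r\mu_r/(\mu_r-\gamma_r)$ is at least $(\sum_r\sqrt{\beta_r\mu_r})^2/\Delta$. Equality holds for spare capacities proportional to $\sqrt{\beta_r\mu_r}$, which are feasible when $\Delta$ is small. This proves (9). $\square$
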